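# Limits of Reweighting the Gamma Test: Optimal Bias and Risk on the k-Nearest Neighbor Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the Delta test and the Gamma test can be improved by changing their weights. We consider all trace-one quadratic estimators of noise variance that are supported on the $k$-nearest neighbor graph of $M$ inputs, with coefficients depending arbitrarily on the inputs. The number $k$ is fixed, the noise is Gaussian, and the inputs have an unknown density between $1/2$ and $2$ on $[0,1]^n$, $n\ge2$. For regression functions with two bounded derivatives and estimators with variance $O(1/M)$ on pure noise, the smallest worst-case bias has exact order $M^{-3/n}$ if $k\le n$ and $M^{-4/n}$ if $k>n$. We find the corresponding order for every integer smoothness. For two derivatives, we also drop the variance restriction and obtain, for every $n$ and $k$, the exact exponent of the minimax risk of the class conditionally on the inputs.

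## 1 Introduction

The Delta test and the Gamma test estimate noise variance from squared output differences between nearest neighbors. Liitiäinen, Corona and Lendasse [7] expanded these differences for a regression function with bounded gradient and Hessian. The term of second order in the neighbor distance gives the Delta test a bias of order $M^{-2/n}$. They expected the Gamma test to remove this term but keep the third-order one, and conjectured a bias of order at most $M^{-3/n}$.

We ask whether any weighting of the same differences can remove the third-order term. The weights may have either sign, vary from edge to edge, and depend on all the inputs. In the setting of the abstract, we prove two results.

- At variance $O(1/M)$ on pure noise, the third-order term can be removed uniformly if and only if $k>n$. For $s$ bounded derivatives, the optimal bias has order $M^{-(s+\min(s,m))/n}$, where $m$ is the least integer with $\binom{n+m}{n}>k$ (Theorem 3.2).
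- For two derivatives and unrestricted variance, the minimax root mean squared error of the class, given the inputs, is $M^{-\rho+o(1)}$ in probability, with an explicit $\rho$ (Theorem 3.3). For $n\ge16$,
$$
\rho=\frac5{n+4}\ \ (k=1),\qquad \rho=\frac{5+(k-2)/n}{n+4}\ \ (2\le k\le n),\qquad \rho=\frac6{n+4}\ \ (k>n).
$$

These are worst-case statements over a class of estimators. They do not decide the conjecture of [7] for the Gamma test itself.

Earlier analyses of nearest neighbor variance estimators concern particular weights [2, 5, 8, 12]. Difference schemes that annihilate polynomials are studied in [10, 13]. The closest recent work is that of Aronow and Lopatto [1]; see also Dobriban *et al.* [3]. For two derivatives, $n>8$ and noise laws that may depend on the input, [1] identifies $6/(n+4)$ as the minimax exponent over all estimators. Our case $k>n$ recovers this exponent. The new content is the price of a given number of neighbors: for $k\le n$ and $n>8$, both of our lower bounds for two derivatives exceed $M^{-6/(n+4)}$ by a power of $M$. From [1] we take the averaging of corrected close pairs over usable cells. Priors that couple the density to the regression function, combined with Poissonization, also appear there.

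Section 2 proves moment bounds for chains of nearest neighbors. Section 3 applies them to noise variance estimation, and Section 4 evaluates the results in specific cases.

## 2 Nearest neighbor chains

Fix $n\ge2$ and $k\ge1$. Let $\mathcal D$ be the set of densities on $[0,1]^n$ with $1/2\le p\le2$. Let $X_1,\dots,X_M$ be i.i.d. with density $p\in\mathcal D$, where $M>\max(k,2)$. Put $h=M^{-1/n}$ and $x_i=X_i/h$. The $l$-th nearest neighbor of $i$ is $N[i,l]$, and $d_{i,l}=|x_i-x_{N[i,l]}|$ is the *rescaled* distance to it. We write $[u]=\min(u,1)$ and
$$b_i=[d_{i,1}]\,[d_{i,2}].$$
Almost surely, all distances are distinct and the points are in general position for polynomial interpolation. Constants $c,C>0$ never depend on $M$, on $p$ or on the length of a chain.

The graph $G_k$ has the edges $\{i,N[i,l]\}$, $l\le k$. A matrix is *supported on $G_k$* if it is symmetric and its off-diagonal entries vanish outside the edges.

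Order the vertices by increasing $d_{i,k}$, breaking ties lexicographically by position. This ordering is used for graph coloring in [11]. Let $S_j$ be the set of vertices that are adjacent to $j$ and precede it. If $l\in S_j$, then $|x_j-x_l|\le\max(d_{j,k},d_{l,k})=d_{j,k}$. Hence
$$S_j\subset\{N[j,1],\dots,N[j,k]\}.\tag{1}$$
A *chain* of length $L\ge0$ is a sequence $\pi=(j_0,\dots,j_L)$ with $j_{t-1}\in S_{j_t}$ for $1\le t\le L$. At most $k^L$ chains of length $L$ end at a given vertex.

### 2.1 An interpolation scheme

Write $\operatorname{aff}S$ for the affine hull of the points indexed by $S$, and let the distance to the empty set be $1$. For $k\le n$ and a chain $\pi$, define $\ell_t=|x_{j_t}-x_{j_{t-1}}|$ and
$$H_0=\operatorname{dist}(x_{j_0},\operatorname{aff}S_{j_0}),\qquad H_t=\operatorname{dist}\big(x_{j_{t-1}},\operatorname{aff}((S_{j_t}\cup\{j_t\})\setminus\{j_{t-1}\})\big).$$
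The *weight* of the chain is
$$W(\pi)=\frac1{b_{j_L}}\Big(\frac1{H_0}+\frac1{\ell_1}\Big)\prod_{t=1}^L\frac{\ell_t}{H_t}.\tag{2}$$
For $L=0$ we set $\ell_1=1$, so that $W(\pi)\ge1$ in that case.

The next proposition adapts the vertex addition argument of rigidity theory [14].

**Proposition 2.1.** *Let $\binom{n+m}{n}>k$ and let $I$ be a set of vertices. There are polynomials $g_j$ of degree at most $m$ such that*
$$g_j(x_j)=1_{\{j\in I\}},\qquad g_j(x_l)+g_l(x_j)=0\ \text{ on every edge }\{j,l\},$$
*and $g_j=0$ unless a chain leads from $I$ to $j$. Consequently, every $A$ supported on $G_k$ satisfies*
$$\sum_{j,l}A_{jl}\,g_j(x_l)=\sum_{i\in I}A_{ii}.\tag{3}$$
*If $k\le n$ and $m=1$, we can also arrange that*
$$|g_j(x_j)|+|\nabla g_j|\le b_j\sum_{\pi\text{ from }I\text{ to }j}W(\pi).\tag{4}$$

*Proof.* Treat the vertices in order. At $j$, prescribe $g_j(x_j)$ and the values $g_j(x_l)=-g_l(x_j)$ for $l\in S_j$. By (1), these are at most $k+1$ conditions, so they can be met. Take $g_j=0$ when all the prescribed values vanish.

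For (4), let $\beta_{j,l}$ be the barycentric coordinates of the simplex $S_j\cup\{j\}$, composed with the orthogonal projection onto its affine hull. Take
$$g_j=1_{\{j\in I\}}\beta_{j,j}-\sum_{l\in S_j}g_l(x_j)\beta_{j,l}.$$
Iteration writes $g_j$ as a sum over the chains from $I$ to $j$. A chain of length $0$ contributes $\beta_{j,j}$, and a longer one contributes
$$\pm\,\beta_{j_0,j_0}(x_{j_1})\prod_{t=1}^{L-1}\beta_{j_t,j_{t-1}}(x_{j_{t+1}})\cdot\beta_{j_L,j_{L-1}}.$$
The function $\beta_{j_0,j_0}$ equals $1$ at $x_{j_0}$ and has slope at most $1/H_0$. The function $\beta_{j_t,j_{t-1}}$ vanishes at $x_{j_t}$ and has slope $1/H_t$. This gives (4). ∎

### 2.2 Moment bounds

Put $k'=\max(k,2)$. We use two results of Miller, Teng, Thurston and Vavasis [9].

- Each point of $\mathbb R^n$ lies in at most $C$ of the closed balls with centers $x_i$ and radii $d_{i,k'}$. In particular, $G_{k'}$ has bounded degree.
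- For any $\nu$ balls with such bounded overlap, some sphere meets at most $C\nu^{1-1/n}$ of them and has at most $\frac{n+1}{n+2}\nu$ of the others on each side.

**Proposition 2.2.** *The expected number of chains of length $L$ is at most $MC^{L+1}/\lfloor L/2\rfloor!$.*

*Proof.* The *support* of a chain consists of the vertices $j_t$ and $N[j_t,l]$, $l\le k'$. It has $\nu\le(k'+1)(L+1)$ elements and carries the connected graph with edges $\{j_t,N[j_t,l]\}$. The *type* of the chain records which of these indices coincide, and for which $l$ we have $N[j_t,l]\in S_{j_t}$.

We first count types by a separator argument, as in [4]. Let $a(\nu)$ be the logarithm of the number of unlabeled $\nu$-vertex graphs that can occur as subgraphs of $G_{k'}$. For large $\nu$, the two quoted results split such a graph into parts of sizes $\nu_1,\nu_2\ge c\nu$, joined by at most $C\nu^{1-1/n}$ edges. Hence
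$$a(\nu)\le\max\{a(\nu_1)+a(\nu_2)\}+C\nu^{1-1/n}\log\nu,$$
and induction gives $a(\nu)\le C_1\nu-C_2\nu^{1-1/(2n)}$. On a graph of bounded degree, the chain, its neighbor lists and the sets $S_{j_t}$ can be marked in at most $\nu C^{L+1}$ ways. So there are at most $C^{L+1}$ types.

Fix a type and the positions $x$ of the support, and put $R_t=d_{j_t,k'}$. The other $M-\nu$ points must avoid the balls with centers $x_{j_t}$ and radii $R_t$. By bounded overlap, the union of these balls has probability $\omega\ge c\sum_tR_t^n/M$. Also $(1-\omega)^{M-\nu}\le e^{\nu-M\omega}$, and each $x_i$ has density at most $2/M$. Thus, for any function $\Phi\ge0$ of the positions,
$$E\sum_{\pi\text{ of this type}}\Phi\le C^{L+1}\int\Phi(x)\exp\Big(-c\sum_tR_t^n\Big)dx,\tag{5}$$
where the integral is over the positions at which the type can occur. For fixed $q\ge0$, summing over the edges $e$ of the support,
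$$\prod_t(1+R_t)^{2q}\exp\Big(-c\sum_tR_t^n\Big)\le C^{L+1}\exp\Big(-\sum_e|e|\Big).\tag{6}$$

Take $\Phi=1$. The edges $\{j_t,N[j_t,k]\}$ have nondecreasing lengths and cover at least $L+1$ vertices. They therefore contain a forest of at least $(L+1)/2$ edges whose lengths are in a prescribed order. Extend it to a spanning tree, keep only the tree edges in (6), and integrate over one vertex and the edge vectors of the tree. The vertex contributes $M$, and each edge contributes a constant. By symmetry, the prescribed order contributes at most $1/\lfloor L/2\rfloor!$. ∎

The moments of the weights are governed by the number
$$\kappa=\min(n,\,n-k+2)\quad(k\le n),\qquad\kappa=0\quad(k>n).\tag{7}$$
In the rest of this section, $k\le n$, so that $2\le\kappa\le n$. We fix exponents with
$$0<2q<\kappa,\qquad\gamma\ge0,\qquad2q+\gamma<n.\tag{8}$$

**Lemma 2.3.** *Let each of $F^1,F^2,F^3$ be empty or an affine subspace, of codimension at least $\kappa-1$, $\kappa$ and $n$ respectively. Put $\delta_l(x)=[\operatorname{dist}(x,F^l)]$. The integral of $(\delta_1\delta_2)^{-q}\delta_3^{-\gamma}$ over a unit cube is at most $C$, uniformly in the cube and the subspaces.*

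*Proof.* We may enlarge the subspaces to have exactly these codimensions. For $\epsilon_l\in(0,1]$, let $V$ be the volume of the part of the cube where $\delta_l\le\epsilon_l$ for all $l$. This set has width at most $C\epsilon_3$ in every direction, so $V\le C\epsilon_3^n$. In directions normal to $F^l$, its width is at most $C\epsilon_l$.

If $\epsilon_2\le\epsilon_1$, we use $V\le C\epsilon_2^\kappa\epsilon_3^{n-\kappa}$. Otherwise, note that $\dim F^1>\dim F^2$, so some direction is parallel to $F^1$ and normal to $F^2$. This gives $V\le C\epsilon_1^{\kappa-1}\epsilon_2\epsilon_3^{n-\kappa}$. Since $\kappa\ge2$, both cases yield
$$V\le C(\epsilon_1\epsilon_2)^{\kappa/2}\epsilon_3^{n-\kappa}.$$
Choose $q'>q$ that still satisfies (8). A geometric mean with the first bound gives $V\le C(\epsilon_1\epsilon_2)^{q'}\epsilon_3^{n-2q'}$. Now sum over dyadic $\epsilon_1,\epsilon_2,\epsilon_3$. ∎

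**Proposition 2.4.** *Under (8), for every fixed $D\ge1$,*
$$E\sum_\pi D^{L(\pi)}\,W(\pi)^q\,b_{j_0}^{-\gamma}\le CM,$$
*where the sum is over the chains of all lengths.*

*Proof.* It suffices to prove, for all exponents satisfying (8), that
$$E\sum_{L(\pi)=L}W(\pi)^qb_{j_0}^{-\gamma}\le MC^{L+1}.\tag{9}$$
Indeed, (9) with slightly larger exponents, Proposition 2.2 and Hölder's inequality then improve (9) by a factor $(\lfloor L/2\rfloor!)^{-c}$.

Fix a type, and write $j=j_L$, $a=N[j,1]$ and $a'=N[j,2]$. List the support with the vertices off the chain first, followed by $j_0,\dots,j_L$. There is one exception. If $a\notin S_j$, then $a$ follows $j$ in the radius order, so it lies neither on the chain nor in any $S_{j_t}$. In that case we list $a$ last.

Split $W=W'+W''$ according to the terms $1/H_0$ and $1/\ell_1$ in (2). For each of the two terms, we assign to every vertex $v$ subspaces $F_v^1,F_v^2,F_v^3$ as in Lemma 2.3, spanned by points listed before $v$. With $\delta_{v,l}=[\operatorname{dist}(x_v,F_v^l)]$, we shall have
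$$W'\text{ or }W''\le2\prod_t(1+R_t)^2\prod_v(\delta_{v,1}\delta_{v,2})^{-1},\qquad b_{j_0}^{-1}\le2\prod_v\delta_{v,3}^{-1}.\tag{10}$$
Subspaces not assigned below are empty.

Let $E_t=\operatorname{aff}(S_{j_t}\setminus\{j_{t-1}\})$. Computing the volume of the simplex $S_{j_t}\cup\{j_t\}$ in two ways gives
$$\frac1{H_t}=\frac{\operatorname{dist}(x_{j_t},E_t)}{\operatorname{dist}(x_{j_{t-1}},E_t)\,\operatorname{dist}(x_{j_t},\operatorname{aff}S_{j_t})}.$$
For $t\ge1$, set $F^1_{j_t}=\operatorname{aff}S_{j_t}$ and $F^2_{j_{t-1}}=E_t$. For $W'$, also set $F^1_{j_0}=\operatorname{aff}S_{j_0}$. The codimensions are large enough by (1), and the numerators $\ell_t$ and $\operatorname{dist}(x_{j_t},E_t)$ are at most $1+R_t$. It remains to account for $1/b_j$.

If $a\notin S_j$, use $1/b_j\le[d_{j,1}]^{-2}$ and set $F_a^1=F_a^2=\{x_j\}$.

If $a\in S_j$, account for $1/[d_{j,1}]$ by setting $F_j^2=\{x_a\}$. For $1/[d_{j,2}]$ there are two cases.

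- Suppose that $L\ge2$, or that $L=1$ and the term is $W'$. The numerator then contains both $\ell_L$ and $\operatorname{dist}(x_j,E_L)$. Either $a=j_{L-1}$ or $x_a\in E_L$, so one of these two numbers, say $u$, is at most $d_{j,1}$. Then $u/[d_{j,2}]\le1+R_L$.
- Otherwise $F^1_v$ is still unassigned for all $v\ne j$. Since $|x_a-x_{a'}|\le2d_{j,2}$, we let $F^1$ of the later of $a,a'$ be the position of the earlier.

For $b_{j_0}$, let $v$ be the earlier and $w$ the later of $j_0$ and $N[j_0,1]$, and set $F_w^3=\{x_v\}$. The distance between $v$ and $N[j_0,2]$ is at most $2d_{j_0,2}$. Let $F^3$ of the later of these two be the position of the earlier. This proves (10).

Insert (10) and (6) in (5), and confine each vertex to a unit lattice cube. Up to a factor $C^{L+1}$, the exponential in (6) depends only on the cubes. Integrating from the last listed vertex to the first, Lemma 2.3 contributes a constant at each step. The sum over cubes, taken along a spanning tree, is at most $MC^{L+1}$. Summing over types proves (9). ∎

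## 3 Noise variance estimation

Let $Y_i=f(X_i)+r_i$, where the $r_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the inputs, with $\sigma\le1$. For an integer $s\ge1$, let $\mathcal F_s$ consist of the $C^s$ functions on $[0,1]^n$ whose partial derivatives of order $0,\dots,s$ are bounded by $1$. In matrix expressions, $f$ stands for $(f(X_i))_{i\le M}$.

A *$k$-neighbor estimator* is a statistic
$$\hat\sigma^2=Y^TAY,\qquad A=A(X_1,\dots,X_M)\text{ supported on }G_k,\quad\operatorname{tr}A=1.$$
The class contains $\gamma_l=\frac1{2M}\sum_i(Y_i-Y_{N[i,l]})^2$ for $l\le k$, and in particular the Delta test $\gamma_1$. It also contains the Gamma test with an unconstrained least squares fit. Its intercept is a combination of the $\gamma_l$ whose coefficients depend on the inputs and sum to one.

With $\|A\|$ the Frobenius norm,
$$E[\hat\sigma^2\mid X]=\sigma^2+f^TAf,\qquad\operatorname{Var}[\hat\sigma^2\mid X]=2\sigma^4\|A\|^2+4\sigma^2|Af|^2.\tag{11}$$
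By polarization, a bound $B$ on $|f^TAf|$ over $\mathcal F_s$ implies
$$|F^TAG|\le2B\|F\|_{C^s}\|G\|_{C^s}.\tag{12}$$
The same implication holds for the expectations of these forms.

Our upper bounds use one construction. Divide $[0,1]^n$ into cells of side $1/\lfloor1/h\rfloor$. A *pattern* is a set $\mathcal U$ of configurations of a fixed number $\nu$ of points in the unit cube. Each configuration is equipped with a trace-one quadratic form, and the coefficients of these forms are uniformly bounded.

A cell is *usable* if it contains exactly $\nu$ inputs and these form, in some order, a scaled copy of a member of $\mathcal U$. We require the corresponding form to be supported on $G_k$, whatever lies outside the cell. The estimator averages these forms over the $J$ usable cells, and is the Delta test if $J=0$.

**Lemma 3.1.** *For large $M$, uniformly in $p\in\mathcal D$ and in the volume $|\mathcal U|$,*
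$$P(J<cM|\mathcal U|)\le\frac C{M|\mathcal U|},\qquad P(J=0)\le e^{-cM|\mathcal U|^2}.$$
*Moreover, $\|A\|^2+|Af|^2\le C/\max(J,1)$ when $|f|\le1$.*

*Proof.* Each cell has probability of order $1/M$, so $EJ\asymp M|\mathcal U|$. Deleting $X_M$ changes $J$ by at most one, and only if its cell is usable before or after the deletion. This event has probability at most $C|\mathcal U|$. The Efron–Stein inequality gives $\operatorname{Var}J\le CM|\mathcal U|$, and Chebyshev's inequality gives the first bound. The second is the bounded differences inequality. The last follows from the disjointness of the cells or, if $J=0$, from bounded degree. ∎

### 3.1 Optimal weights and bias

**Theorem 3.2.** *Let $m$ be the least integer with $\binom{n+m}{n}>k$, and let $\mu=\min(s,m)$.*

*(a) For every $K$ there is $c>0$ such that, for large $M$, every $k$-neighbor estimator with $\sup_{p\in\mathcal D}E\|A\|^2\le K/M$ satisfies*
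$$\sup_{p\in\mathcal D,\ f\in\mathcal F_s}|E\hat\sigma^2-\sigma^2|\ge cM^{-(s+\mu)/n}.$$

*(b) Some $k$-neighbor estimator has $E\|A\|^2\le C/M$, bias at most $CM^{-(s+\mu)/n}$ in absolute value, and root mean squared error at most $C(M^{-1/2}+M^{-(s+\mu)/n})$, uniformly over $\mathcal D$ and $\mathcal F_s$.*

By (11), the hypothesis of (a) says that the variance is $O(1/M)$ when $f=0$.

*Proof of (a).* Let $B$ be the supremum in (a). Identity (3) uses functions that depend on the sample, whereas $f$ must be chosen beforehand. We therefore approximate those functions by posterior means under a prior on $p$ and $f$. Small constants $\delta$ and $\epsilon$ will be chosen at the end.

*Step 1: one cube.* In rescaled coordinates, let $\eta$ be a Poisson process of unit intensity on a cube $Q$ of volume $T$, and put $R=\log T$. The *depth* of a point is its distance to $\partial Q$. Call $\eta$ *dense* if every open ball of radius $R$ centered in $Q$ contains more than $k$ of its points. This has probability tending to one as $T\to\infty$.

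Suppose that $\eta$ is dense, and add any points outside $Q$. A point $x_j$ of depth greater than $R$ keeps its $k$ nearest neighbors, all of which lie within distance $R$. If $|y-x_j|\ge R$, the open ball with center $y$ and radius $|y-x_j|$ contains a ball of radius $R$ centered in $Q$. So $x_j$ is not among the $k$ nearest neighbors of $y$, and all edges at $x_j$ are shorter than $R$. It follows that the added points do not change the edges at any point of depth greater than $2R$.

For dense $\eta$, let $I$ consist of the points from which all chains stay at depth greater than $2R$. Otherwise let $I=\emptyset$. In the dense case, a point outside $I$ of depth greater than $(L+2)R$ starts a chain of length $L$. Proposition 2.2, applied conditionally on $|\eta|$, therefore gives $E|\eta\setminus I|=o(T)$. Fix $T\ge4$ with $E|\eta\setminus I|<\delta T$.

Apply Proposition 2.1 to $\eta$ and $I$. Write $g_j(y)=u_\eta(x_j)\cdot P(y)$, where $P$ is the vector of monomials of degree at most $m$. Using disjoint bumps, take $u_\eta$ smooth, compactly supported inside $Q$, and measurable in $\eta$. Only points of depth greater than $2R$ have $g_j\ne0$. Hence, for any extension of $\eta$ outside $Q$ and any $A$ supported on the graph of that extension,
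$$\sum_{j,l}A_{jl}\,u_\eta(x_j)\cdot P(x_l)=\sum_{i\in I}A_{ii}.\tag{13}$$

We make two modifications that preserve (13). If $m>s$, multiply $P$ by a smooth cutoff that is supported inside $Q$ and equals one at depth at least $R$. Next, reset $u_\eta=0$ and $I=\emptyset$ whenever $\|u_\eta\|_\infty$ exceeds a threshold. For a large threshold, we still have $E|\eta\setminus I|<\delta T$.

*Step 2: a prior on one cube.* For measurable $\psi:Q\to[3/4,5/4]$, the Poisson process of intensity $\psi$ has likelihood ratio
$$\Lambda_\psi(\eta)=e^{T-\int\psi}\prod_{x\in\eta}\psi(x).$$
These functions span a dense subspace of $L^8$ (compare [6]). Indeed, if $\Phi\in L^{8/7}$ annihilates them, then $\sum_\nu\frac1{\nu!}\int_{Q^\nu}\Phi\,\psi^{\otimes\nu}=0$. Scaling $\psi$ shows that each term vanishes for all $\psi$ uniformly close to $1$. Polarization then gives $\Phi=0$.

Approximate $u_\eta$ by a finitely valued function of $\eta$, and approximate its indicators by combinations of the $\Lambda_\psi$. This yields intensities $\psi_1,\dots,\psi_D$ and smooth vector functions $v_1,\dots,v_D$, compactly supported inside $Q$, with
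$$E\Big[|\eta|\,\Big\|u_\eta-\sum_l\Lambda_{\psi_l}v_l\Big\|_\infty^4\Big]<\epsilon.$$

Draw a *label* $(\psi,v)$ as follows. Each of the pairs $(\psi_l,Dv_l/\zeta)$ and $(2-\psi_l,0)$ has probability $\zeta/D$, and $(1,0)$ has probability $1-2\zeta$. Given the label, draw $\eta$ with intensity $\psi$. Then $E\psi=1$, and the likelihood ratio $\bar\Lambda$ of $\eta$ satisfies $\bar\Lambda\ge1-2\zeta$ and tends to one as $\zeta\to0$. The posterior mean of $v$ is
$$\bar v_\eta=\sum_l\Lambda_{\psi_l}v_l/\bar\Lambda.$$
By dominated convergence, we can fix $\zeta\le1/T$ such that, under this mixture,
$$E|\eta\setminus I|\le\delta T,\qquad E\big[|\eta|\,\|\bar v_\eta-u_\eta\|_\infty^4\big]\le\epsilon.\tag{14}$$
Nothing chosen so far depends on $M$.

*Step 3: the full sample.* Tile $[0,1/h]^n$ by cubes $Q+z$, leaving a remainder of volume $o(M)$. Run independent copies of Step 2 in the cubes, with labels $(\psi_z,v_z)$, and use unit intensity in the remainder.

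The total intensity has mean $M$ and variance at most $(M/T)\,2\zeta\,(T/4)^2\le M/8$. So the probability of exactly $M$ points is at least an absolute constant times $M^{-1/2}$. The count outside any one cube is independent of that cube and is a mixture of Poisson variables with means at least $M/2$. It therefore takes each value with probability $O(M^{-1/2})$. The same holds for the count outside the remainder.

Now condition on having $M$ points, and number them at random. By the preceding estimates, this multiplies the expectation of any nonnegative function of one cube, or of the remainder, by at most an absolute constant $C_0$. The posterior law of the labels is unchanged. Given the labels, the $X_i=hx_i$ are i.i.d. with a density between $3/5$ and $5/3$. In particular, $E\|A\|^2\le K/M$.

*Step 4: two bounds.* Consider
$$U=\sum_z\sum_{j,l}A_{jl}\,v_z(x_j-z)\cdot P(x_l-z).$$
First condition on the labels. If $m\le s$, expand $P(y/h-z)$ in the monomials $y^\alpha$. The coefficients are $O(h^{-m})$. The translated $v_z$ have disjoint supports, so
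$$U=\sum_\alpha\sum_{j,l}A_{jl}F_\alpha(X_j)X_l^\alpha\quad\text{with}\quad\|F_\alpha\|_{C^s}\le Ch^{-s-m}.$$
If $m>s$, then $U$ is the average, over independent signs $\varepsilon_z$, of $\sum_{j,l}A_{jl}F(X_j)\cdot G(X_l)$, where
$$F(y)=\sum_z\varepsilon_zv_z(y/h-z),\qquad G(y)=\sum_z\varepsilon_zP(y/h-z).$$
Both functions have $C^s$ norm $O(h^{-s})$. In either case, (12) gives
$$|EU|\le Ch^{-s-\mu}B.\tag{15}$$

Next condition on the points, which replaces each $v_z$ by its posterior mean. Let $I^*$ be the union of the sets $I$ over the cubes. By (13),
$$E[U\mid X]=1-\sum_{i\notin I^*}A_{ii}+\sum_{j,l}A_{jl}Z_{jl}.$$
Here $Z_{jl}=0$ if $x_j$ lies in the remainder. Otherwise
$$|Z_{jl}|\le C_T\|\bar v_\eta-u_\eta\|_\infty(1+|x_j-x_l|)^m,$$
where $\eta$ is the configuration in the cube of $x_j$, and $C_T$ does not depend on $\epsilon$.

The degrees are bounded, and the binomial tail gives $Ed_{i,k}^{4m}\le C$ uniformly over $\mathcal D$. By (14) and the Cauchy–Schwarz inequality, the sum of $Z_{jl}^2$ over the diagonal and the edges has expectation at most $C_T\sqrt\epsilon\,M$. Hence
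$$|1-EU|\le\sqrt K\Big((C_0\delta+o(1))^{1/2}+(C_T\sqrt\epsilon)^{1/2}\Big).$$
Choose $\delta$, which fixes $T$, and then $\epsilon$, so that the right side is below $1/2$ for large $M$. Now (15) gives $B\ge ch^{s+\mu}$. ∎

*Proof of (b).* Let $D=\binom{n+\mu-1}{n}$, so that $D\le k$. Consider the tuples $\xi=(\xi_0,\dots,\xi_D)$ for which interpolation of degree less than $\mu$ at $\xi_1,\dots,\xi_D$ is uniquely solvable. Let $\Omega$ be a connected component of this open set.

Let $\Delta_\xi f$ be the interpolation error at $\xi_0$, normalized so that its coefficient vector has unit length. The coefficients are real analytic on $\Omega$. Both they and $\Omega$ are invariant under translations and positive dilations. Define
$$\Psi(\xi)=\Big(1,\ \big(\Delta_\xi y^\alpha\cdot\Delta_\xi y^{\alpha'}\big)_{|\alpha|,|\alpha'|<s}\Big),\qquad V=\operatorname{span}\Psi(\Omega).$$
Since $\Delta_\xi$ annihilates constants, $\Psi(t\xi)\to(1,0)$ as $t\to0$. Therefore $(1,0)\in V$.

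Take $\dim V$ balls in the unit cube, with diameters much smaller than their distances to one another and to the boundary. By analyticity, the values of $\Psi$ on the tuples in any one ball span $V$. We can thus choose one tuple $\xi^l$ in each ball so that the $\Psi(\xi^l)$ form a basis of $V$. On a small neighborhood $\mathcal U$ of this configuration, there are bounded weights with $\sum_lw_l\Psi(\xi^l)=(1,0)$.

Use the form $\sum_lw_l(\Delta_{\xi^l}Y)^2$. It has trace one and vanishes on polynomials of degree less than $s$. Each tuple is an isolated cluster of at most $k+1$ points, so it is a clique of $G_k$.

On a cell, write $f=f_0+f_1$, where $f_0$ is the Taylor polynomial of degree $s-1$. Then $\Delta f_0=O(h^\mu)$ and $\Delta f_1=O(h^s)$. The terms quadratic in $f_0$ cancel, which leaves $O(h^{s+\mu})$. Lemma 3.1 and (11) finish the proof. ∎

### 3.2 Optimal weights and risk

An estimator can reduce its bias further, at a cost in variance, by concentrating on rare configurations. To measure the best compromise for $s=2$, define
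$$\mathcal R_k(X)=\inf_A\ \sup_{f\in\mathcal F_2,\ \sigma\le1}E\big[(Y^TAY-\sigma^2)^2\mid X\big]^{1/2},$$
where $A$ ranges over the trace-one matrices supported on $G_k$. Unlike in Theorem 3.2, the supremum is taken for the given inputs.

**Theorem 3.3.** *With $\kappa$ as in (7), let*
$$\rho=\min\Big\{\frac12,\ \frac{2n+3\kappa}{n(\kappa+4)},\ \frac{6n-\kappa}{n(n+4)}\Big\}.$$
*For every $\epsilon>0$, with probability tending to one uniformly in $p\in\mathcal D$,*
$$M^{-\rho-\epsilon}\le\mathcal R_k(X)\le CM^{-\rho}.$$

*Proof.* Put $\lambda=M^{-\rho}$, $\theta=[(\lambda/h^4)^{1/2}]$ and $\tau=[(\lambda/h^3)^{1/2}]$. Then $M^{-1/4}\le\tau\le\theta\le1$, and
$$\lambda^2M\theta^{n-\kappa}\tau^\kappa=\lambda^2M\min\Big\{1,\ (\lambda/h^3)^{\kappa/2},\ (\lambda/h^3)^{\kappa/2}(\lambda/h^4)^{(n-\kappa)/2}\Big\}.$$
The right side is the minimum of three increasing functions of $\lambda$, which equal one at the three exponents in the definition of $\rho$. Hence
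$$M\theta^{n-\kappa}\tau^\kappa=\lambda^{-2}.\tag{16}$$

*The lower bound.* Let $\chi$ be smooth and supported in the open ball of radius $1/2$ about the origin, with $\chi(0)=1$. Define
$$\phi_i(x)=\chi\Big(\frac{x-x_i}{[d_{i,2}]}\Big)\Big(1-\frac{(x-x_i)\cdot(x_{N[i,1]}-x_i)}{d_{i,1}^2}\Big).$$
Then $\phi_i(x_j)=1_{\{i=j\}}$ and $\|\phi_i\|_{C^2}\le C/b_i$. No point lies in three supports. Otherwise, the index $i$ with the largest $[d_{i,2}]$ among the three would have two neighbors closer than $d_{i,2}$. So arbitrary values $c_i$ at the inputs are interpolated by a function with
$$\Big\|\sum_ic_i\phi_i(\cdot/h)\Big\|_{C^2}\le Ch^{-2}\max_i\frac{|c_i|}{b_i}.\tag{17}$$

Divide the vertices into three sets.

- $I_1$ consists of the $i$ with $b_i^2\ge\lambda/h^4$.
- If $k\le n$, then $I_2$ consists of the $i\notin I_1$ such that every chain starting at $i$ has $(2k)^LW(\pi)\le h^3/\lambda$. If $k>n$, then $I_2=\emptyset$.
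- $I_3$ consists of the remaining vertices.

Fix $A$, and put $B=\sup_{f\in\mathcal F_2}|f^TAf|$. Interpolate independent random signs on $I_1$ and zeros elsewhere. By (17), the interpolant has norm at most $C\lambda^{-1/2}$. Averaging over the signs gives $|\sum_{I_1}A_{ii}|\le CB/\lambda$.

For $I_2$, apply Proposition 2.1 with $m=1$. By (4),
$$|g_j(x_j)|+|\nabla g_j|\le b_j\sum_{L\ge0}k^L(2k)^{-L}\frac{h^3}\lambda=\frac{2b_jh^3}\lambda.$$
The coefficients of the affine function $y\mapsto g_j(y/h)$ are therefore at most $Cb_jh^2/\lambda$. By (17), each of the $n+1$ coefficients, viewed as a function of $X_j$, has an interpolant of norm at most $C/\lambda$. Now (3) and (12) give $|\sum_{I_2}A_{ii}|\le CB/\lambda$.

Since $\operatorname{tr}A=1$, we obtain $1\le CB/\lambda+|I_3|^{1/2}\|A\|$. By (11), the worst-case error of $A$ is at least $\max(B,\|A\|)$. Thus
$$\mathcal R_k(X)\ge\frac c{\lambda^{-1}+|I_3|^{1/2}}.\tag{18}$$

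We may assume $\epsilon<1$. Every $i\in I_3$ has $b_i\le\theta$. If $k\le n$, it also starts a chain with $(2k)^LW(\pi)\ge\tau^{-2}$; when $\tau=1$, the chain of length zero suffices. Proposition 2.4 with $2q=\kappa-\epsilon$ and $\gamma=n-\kappa$ gives
$$E|I_3|\le CM\theta^{n-\kappa}\tau^{\kappa-\epsilon}.$$
If $k>n$, we use $E\sum_ib_i^{-(n-\epsilon)}\le CM$ instead. This follows from the length-zero terms of Proposition 2.4 for $G_1$, with $q$ small, and gives $E|I_3|\le CM\theta^{n-\epsilon}$.

In both cases, (16) yields $E|I_3|\le C\lambda^{-2}M^{\epsilon/4}$. Markov's inequality and (18) prove the lower bound.

*The upper bound.* We construct a pattern of volume at least $c\,\theta^{n-\kappa}\tau^\kappa$ whose forms are $O(\theta^2h^4+\tau^2h^3)=O(\lambda)$ on $\mathcal F_2$. Lemma 3.1, (11) and (16) then give the result.

Let $o$ be the center of the unit cube, let $e_l$ be the coordinate vectors, and fix a small $a>0$. Let $\xi_0,\dots,\xi_n$ range over sufficiently small fixed balls with the following centers:
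$$o\ \ (l=0),\qquad o+\tfrac a{10}e_l\ \ (1\le l\le n-\kappa),\qquad o+ae_l\ \ (n-\kappa<l\le n).$$
Call the last $\kappa$ points *satellites*. Add the point
$$\xi_*=\xi_0+\sum_{l=1}^n\beta_l(\xi_l-\xi_0),$$
where $|\beta_l|\le c_0\tau$ for the satellites and $|\beta_l|\le c_0\theta$ otherwise, with $c_0$ a small constant. The points $\xi_*,\xi_0,\dots,\xi_{n-\kappa}$ form the *core*.

Far from this group, place $n(n+1)/2$ isolated pairs of mutual nearest neighbors, with each point ranging over a small fixed ball. Choose their difference vectors $v_e$ so that the matrices $v_ev_e^T$ form a uniformly well-conditioned basis of the symmetric matrices. The pattern has the required volume.

For two points of the group, with difference $v$, write $vv^T=\sum_ew_ev_ev_e^T$. Then $|w_e|\le C|v|^2$. The *substitute* for their squared output difference is the sum of the squared output differences of the isolated pairs, with weights $w_e$. By Taylor expansion about the center of the cell, a squared difference and its substitute differ by $O(|v|^2h^3)$ on $\mathcal F_2$.

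If $k=1$, take $(Y_*-Y_0)^2$ minus its substitute. The points $\xi_*$ and $\xi_0$ are adjacent, and $|v|=O(c_0\tau)$. The form is therefore supported on $G_1$ and is $O(\tau^2h^3)$ on $\mathcal F_2$.

If $k\ge2$, start from the square of
$$\Delta Y=Y_*-Y_0-\sum_{l=1}^n\beta_l(Y_l-Y_0).$$
Taylor expansion at $\xi_0$ gives $\Delta f=O(\theta h^2)$. The coefficients $c_i$ of $\Delta$ sum to zero, so
$$(\Delta Y)^2=-\sum_{i<j}c_ic_j(Y_i-Y_j)^2.$$

If $k>n$, there are no satellites. The $n+2$ core points form a clique, and we use $(\Delta Y)^2$ itself.

If $2\le k\le n$, the core has exactly $k$ points and is a clique. Each satellite is at distance close to $a$ from every core point and close to $a\sqrt2$ from every other satellite. Its $k$ nearest neighbors are therefore the core. Only pairs of satellites can fail to be edges, and their coefficients are at most $c_0^2\tau^2$ in absolute value. Replace those terms by their substitutes. The resulting form is supported on $G_k$ and is $O(\theta^2h^4+\tau^2h^3)$ on $\mathcal F_2$.

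In every case, the coefficients are bounded and the trace is at least $1-Cc_0^2\ge1/2$. Dividing by the trace completes the construction. ∎

## 4 Case studies

The two experiments of [7] use $k=10$ with $n=3$ and $n=5$. In both, $k>n$, so the same ten neighbors support an estimator with bias $O(M^{-4/n})$ over $\mathcal F_2$. From dimension $n=10$ on, no weighting of ten neighbors with variance $O(1/M)$ on pure noise improves on $M^{-3/n}$ in the worst case.

Theorem 3.2 also shows when a $k$-neighbor estimator can have mean squared error $O(1/M)$ uniformly over $\mathcal D$ and $\mathcal F_2$. This is possible for every $k$ if $n\le6$, exactly for $k>n$ if $n\in\{7,8\}$, and for no fixed $k$ if $n\ge9$.

For $n=10$, Theorem 3.3 gives the following exponents.

| $k$ | 1, 2 | 3 | 5 | 8 | 10 | $\ge11$ |
|---|---|---|---|---|---|---|
| $\rho$ | 5/14 | 47/130 | 41/110 | 2/5 | 29/70 | 3/7 |

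## 5 Conclusion

The rate $M^{-3/n}$ conjectured for the Gamma test is a limit of the neighbor graph itself. For two derivatives, densities in $\mathcal D$ and variance $O(1/M)$ on pure noise, reweighting improves this worst-case rate exactly when $k$ exceeds the dimension. Without the variance restriction, the conditional minimax exponent is determined for every $n\ge2$ and $k$.

The lower bounds do not cover estimators that multiply outputs at non-adjacent points, such as the product estimator of [8]. We have not determined the factor $M^{o(1)}$ in Theorem 3.3, nor whether its lower bound persists when $f$ must be chosen before the inputs are drawn.
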